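# A STATISTICAL–COMPUTATIONAL GAP FOR VALUE-AT-RISK CONFIDENCE INTERVALS IN NESTED SIMULATION UNDER THE LWE ASSUMPTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Common random numbers can shorten a nested-simulation confidence interval (CI) for Value-at-Risk (VaR). We ask how much of this benefit efficient computation can extract. We consider jointly normal inner samples, and CIs with finite-sample coverage for every scenario distribution. For every model whose inner noise has $r$ factors, we determine the budget needed for a given width, up to a factor $O(r^2)$. Assuming that learning with errors (LWE) is hard, we also determine it for polynomial-time procedures, up to powers of $r$ and a factor two in width. This second result covers all efficiently generated $r$-factor models whose loadings carry a Gaussian perturbation of at least inverse-polynomial relative size.

The two answers differ. Take a portfolio with a regular loss density and $r$ hedged factors of noise level $\sigma\ge1$, with $\sigma$ and $1/\varepsilon$ polynomial in $r$. Up to powers of $r$, width $\varepsilon$ takes $\varepsilon^{-2}+\sigma^2\varepsilon^{-1}$ simulations with unlimited computation and, under LWE, $\sigma^2\varepsilon^{-2}$ in polynomial time. The smaller budget suffices in polynomial time for a point estimate of VaR and, given a second-moment bound, for a CI for conditional VaR.

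## 1 INTRODUCTION

A risk figure obtained by simulation is hard to act on without a bound on its error. For a derivatives portfolio, the error has two sources. Market scenarios are sampled at an outer level, and the loss in each scenario is estimated by a further simulation at an inner level. The usual targets are VaR, a quantile of the loss, and conditional VaR (CVaR), the mean loss beyond that quantile.

The theory of nested simulation mostly counts samples. Gordy and Juneja (2010) showed that uniform allocation reaches accuracy $\varepsilon$ with order $\varepsilon^{-3}$ samples, and Broadie et al. (2011) improved on this by sequential allocation. For a fixed model, the adaptive multilevel methods of Giles and Haji-Ali (2019) and Crépey et al. (2026) need $\varepsilon^{-2}$ samples up to logarithms, with the inner noise level absorbed in the constant. Wang et al. (2022) studied sample lower bounds in a related bandit model with independent noise.

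For interval estimation, Lan et al. (2010) and Lai et al. (2024) treated CVaR, and Zhang et al. (2022) derived asymptotic CIs from a central limit theorem. Our starting point is the VaR procedure of Zhu, Liu, and Kuang (2025). It screens scenarios by paired $t$-tests under common random numbers (CRN) and then resimulates the survivors. Its authors report two costs. Coverage is 100% at a nominal 90%, which they attribute to the Bonferroni inequality, and the screening time is quadratic in the number of scenarios. It is natural to hope that better processing of the CRN output would give an interval that is both fast and nearly as narrow as the data permit.

Under a standard cryptographic assumption, we show that this is impossible in general. Our results concern jointly normal inner samples and procedures with finite-sample coverage for every scenario distribution.

First, when the inner noise has $r$ factors, one procedure matches every other on every model, at $O(r^2)$ times the budget (Theorem 1). It uses an exhaustive search. Second, suppose LWE is hard, and perturb $r$ loadings of any efficiently generated model by independent normals of size $\sigma$. Then every polynomial-time procedure with polynomial budget $\Gamma$ has width at least of order $\sigma/(r\sqrt\Gamma)$ (Theorem 2). Third, on hedged portfolios with a regular loss density and large $\sigma$, these results separate the two budgets (Theorem 3). When $\sigma=\varepsilon^{-1/2}$ and $r$ is a small power of $1/\varepsilon$, they are close to $\varepsilon^{-2}$ and $\varepsilon^{-3}$. The smaller one is enough, in polynomial time, for a VaR point estimate or for a CVaR interval under a moment bound. We know of no earlier separation of this kind in simulation output analysis.

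Several ideas come from elsewhere. Treating CRN through control variates goes back to Nelson and Hsu (1993), and lower bounds on CI width through a modulus of continuity appear in Low (1997). Berthet and Rigollet (2013) established a statistical–computational gap by reduction. Bandeira et al. (2020) argued that certification is hard by planting an undetectable structure. Periodic structure hidden in Gaussian data is due, in its lattice-based form, to Bruna et al. (2021). Our conversion of LWE samples into Gaussian vectors follows Gupte et al. (2022), and Diakonikolas et al. (2023) used such samples to prove that agnostic learning of half-spaces is hard. Perturbing an arbitrary instance is the smoothed analysis of Spielman and Teng (2004). Finally, portfolio optimization under VaR is NP-hard (Benati and Rizzi 2007). That fact does not limit interval procedures, which need not solve any optimization problem.

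Section 2 describes the model and the procedure. Section 3 proves the general bounds, Section 4 applies them to hedged portfolios, and Section 5 concludes. Appendix A gives a worst-case impossibility result that assumes only $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

## 2 A PROCEDURE FOR VAR CONFIDENCE INTERVALS

Let the scenario $\mathbf Z$ have distribution $\pi$. The inner sample produced by a seed $\xi$ is

$$X(\mathbf Z,\xi)=V(\mathbf Z)+\langle a(\mathbf Z),\xi\rangle, \tag{1}$$

where $\xi$ is a sequence of independent standard normals and the loading vector $a(\mathbf Z)$ is square-summable. This is the normality assumption behind paired $t$-tests, in joint form. A *model* is a triple $(\pi,V,a)$. It has *rank at most $r$* if only the first $r$ coordinates of $a$ can be nonzero. Let $F$ be the distribution function of $V(\mathbf Z)$, and put $F^{-1}(u)=\inf\{x:F(x)\ge u\}$. The target is $q=\mathrm{VaR}_{1-p}=F^{-1}(1-p)$.

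A procedure with budget $\Gamma$ observes at most $\Gamma$ independent scenarios and requests at most $\Gamma$ inner samples, possibly adaptively. Each request names a scenario and a seed label. Repeating a label gives CRN, and distinct labels give independent seeds. The procedure does not see $\xi$, and it knows $\pi$ only through its draws.

A procedure is *valid* if its interval $[\hat L,\hat U]$ contains $q$ with probability at least $1-\alpha$ in every model. It *attains width $\varepsilon$* on a model if $\mathbb P(\hat U-\hat L\le\varepsilon)\ge1/2$ there. We fix $p\in(0,1/2)$ and $\alpha\in(0,0.1]$. The positive constants $c$ and $C$ may change from line to line, and depend only on $p$ and $\alpha$ unless stated otherwise. The $k$th smallest entry of a vector $v$ is $v_{(k)}$.

The following procedure takes an integer $r\ge1$ and a budget $\Gamma\ge Cr^2$.

1. **Outer Scenario Generation.** Draw $n=\lfloor\Gamma/(2r+6)\rfloor$ scenarios. Set $\Delta=\sqrt{\log(4/\alpha)/(2n)}$, $k_{\min}=\lceil n(1-p-\Delta)\rceil$ and $k_{\max}=\lceil n(1-p+\Delta)\rceil$.

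2. **First-Stage Inner Sampling.** Simulate all scenarios with $r+3$ common seeds. Call the resulting vectors $X^0,\dots,X^r,X',X''\in\mathbb R^n$.

3. **Anchor Selection.** Let $D$ be the $n\times r$ matrix with columns $X^l-X^0$. Choose a set $J$ of rows forming a basis of its row space, and a matrix $H$ with $D=HD_J$. Put
$$R'=X'-HX'_J,\quad R''=X''-HX''_J,\quad \bar R=\frac{R'+R''}2,\quad \kappa=\frac{2n}{\alpha}\max_i|R'_i-R''_i|.$$

4. **Second-Stage Inner Sampling.** Simulate the scenarios in $J$ with $m=\lfloor\Gamma/(2r)\rfloor$ new common seeds. Let $\bar Y$ and $S$ be the sample mean and covariance. With $b=\sqrt r+\sqrt{2\log(12/\alpha)}$, define the candidate loss vectors
$$v(u)=\bar R+H\Big(\bar Y+\frac{2b}{\sqrt m}S^{1/2}u\Big),\qquad u\in\mathbb R^{|J|}.$$

5. **Interval Construction.** The *joint interval* is
$$\Big[\min_{\|u\|\le1}v(u)_{(k_{\min})}-\kappa,\ \max_{\|u\|\le1}v(u)_{(k_{\max})}+\kappa\Big].$$
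Let $v_i^-$ and $v_i^+$ be the minimum and maximum of $v_i(u)$ over $\|u\|\le1$. The *marginal interval* is $[v^-_{(k_{\min})}-\kappa,\ v^+_{(k_{\max})}+\kappa]$. The point estimate is $\hat q=v(0)_{(\lceil n(1-p)\rceil)}$.

Intuitively, Step 3 replaces a paired difference by the difference between a scenario and a linear combination of anchors. In a model of rank at most $r$, this difference is noise-free, so only the anchor means remain uncertain. The marginal interval lets each scenario take its own worst case, as a Bonferroni argument does. The joint interval requires one common worst case for all scenarios.

The marginal interval and $\hat q$ take $O(r\Gamma)$ arithmetic operations. An endpoint of the joint interval can be found by solving one convex program for each subset of scenarios of the appropriate size, which takes exponential time. The question is whether some shortcut can do as well.

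## 3 THEORETICAL GUARANTEES

Write $\mathbf V=(V(\mathbf Z_i))_{i\le n}$, and let $A$ have rows $a(\mathbf Z_i)$. Define the shifted loss $V_\theta=V+\langle a,\theta\rangle$, with distribution function $F_\theta$. For $0<\delta<p$, let

$$q^+(\delta)=\sup_{\|\theta\|\le\delta}F_\theta^{-1}(1-p+\delta),\qquad q^-(\delta)=\inf_{\|\theta\|\le\delta}F_\theta^{-1}(1-p-\delta),$$

and $\omega(\delta)=q^+(\delta)-q^-(\delta)$. The modulus $\omega$ is nondecreasing, and $q^-(\delta)\le q\le q^+(\delta)$.

We use one fact about empirical averages $\mathbb E_n$. If the subgraphs of a class $\mathcal G$ have Vapnik–Chervonenkis (VC) dimension at most $d$, and $|g|\le G$ for all $g\in\mathcal G$, then

$$\mathbb E\sup_{g\in\mathcal G}|\mathbb E_ng-\mathbb Eg|\le C\sqrt{d\,\mathbb E[G^2]/n} \tag{2}$$

(van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1).

**Lemma 1.** *(i) In every model, with probability at least $1-\alpha/2$, some $u$ with $\|u\|\le1$ satisfies $\|v(u)-\mathbf V\|_\infty\le\kappa$.*

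*(ii) In a model of rank at most $r$, $\kappa=0$ almost surely. With probability at least $1-\alpha/4$, every $v(u)$ equals $\mathbf V+A\theta$ for some $\theta$ with $\|\theta\|\le(1+3\|u\|)b/\sqrt m$.*

*Proof.* Condition on the scenarios and on $X^0,\dots,X^r$, which fixes $J$ and $H$. Then $R'_i$ and $R''_i$ are independent normals with a common variance and mean $\mu_i$, where $\mu=\mathbf V-H\mathbf V_J$. If the variance is zero, $\bar R_i=\mu_i$. Otherwise $2(\bar R_i-\mu_i)/(R'_i-R''_i)$ is standard Cauchy, and its absolute value exceeds $4n/\alpha$ with probability below $\alpha/(4n)$. Hence $\|\bar R-\mu\|_\infty\le\kappa$, except with probability at most $\alpha/4$.

Let $\Sigma=A_JA_J^\top$. We can write $\bar Y-\mathbf V_J=\Sigma^{1/2}g/\sqrt m$ and $(m-1)S=\Sigma^{1/2}G^\top G\Sigma^{1/2}$, where the vector $g$ and the $(m-1)\times|J|$ matrix $G$ have independent standard normal entries. Except with probability at most $3e^{-t^2/2}$, we have $\|g\|\le\sqrt r+t$, and all singular values of $G$ are within $\sqrt r+t$ of $\sqrt{m-1}$ (Davidson and Szarek 2001). Take $t=b-\sqrt r$, so that this probability is $\alpha/4$.

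Since $\Gamma\ge Cr^2$, we have $m-1\ge4b^2$, and so $\Sigma/4\preceq S\preceq9\Sigma/4$ on this event. Writing $\mathbb B$ for a unit ball and noting that $\Sigma^{1/2}\mathbb B=A_J\mathbb B$, we obtain

$$\bar Y-\mathbf V_J\in\frac b{\sqrt m}A_J\mathbb B,\qquad A_J\mathbb B\subseteq2S^{1/2}\mathbb B\subseteq3A_J\mathbb B. \tag{3}$$

Thus $v(u)=\bar R+H\mathbf V_J$ for some $u\in\mathbb B$, which proves (i).

If the rank is at most $r$, then $D=A\Xi$, where the $r\times r$ matrix $\Xi$ of seed differences is almost surely invertible. So $D=HD_J$ implies $A=HA_J$, and $R'=R''=\mu$. Therefore $v(u)-\mathbf V=H(\bar Y-\mathbf V_J+2bS^{1/2}u/\sqrt m)$, and (3) gives (ii). □

Part (i) holds however $H$ is computed from the first $r+1$ replications. Low rank is therefore needed only for width, and not for coverage.

**Proposition 1.** *The joint and marginal intervals are valid. Let $\delta=Cr/\sqrt\Gamma$. On a model of rank at most $r$, with probability at least $1-\alpha$, the joint width and $|\hat q-q|$ are at most $\omega(\delta)$, and the marginal width is at most $\omega(\delta)+2\delta\max_i\|a(\mathbf Z_i)\|$.*

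*Proof.* If $\mathbf V_{(k_{\min})}>q$, fewer than $n(1-p-\Delta)$ losses are at most $q$. If $\mathbf V_{(k_{\max})}<q$, at least $n(1-p+\Delta)$ losses are below $q$. By Hoeffding's inequality, each event has probability at most $\alpha/4$. With Lemma 1(i), this shows that the joint interval is valid. The marginal interval contains it.

Now let the rank be at most $r$. The events $\{V_\theta\le x\}$ are half-spaces in $(V,a)\in\mathbb R^{r+1}$. By (2), with probability at least $1-\alpha/2$, the empirical distribution function of every $V_\theta$ is within $C\sqrt{r/n}$ of $F_\theta$. Choose the constant in $\delta$ so that $\delta\ge\Delta+C\sqrt{r/n}$ and $\delta\ge4b/\sqrt m$. Then

$$(\mathbf V+A\theta)_{(k)}\in[q^-(\delta),q^+(\delta)]\quad\text{for all }\|\theta\|\le\delta,\ k_{\min}\le k\le k_{\max}.$$

By Lemma 1(ii), this applies to every $v(u)$ with $\|u\|\le1$, which gives the first two bounds. The third follows from the case $\theta=0$ and $|v_i^\pm-\mathbf V_i|\le\delta\|a(\mathbf Z_i)\|$. □

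The point estimate thus has the accuracy of the joint interval without the search. For CVaR, convexity removes the search from the interval as well. Recall that

$$\mathrm{CVaR}(V)=\min_x\{x+\mathbb E(V-x)^+/p\}$$

is convex in $V$ (Rockafellar and Uryasev 2000). Let $\omega_{\rm C}(\delta)$ be the oscillation of $\mathrm{CVaR}(V_\theta)$ over $\|\theta\|\le\delta$.

**Proposition 2.** *Given $B>0$, Steps 1–4 yield in $O(r\Gamma)$ operations an interval that covers CVaR with probability at least $1-\alpha$ in every model with $\mathbb EV^2\le B^2$. If the rank is also at most $r$, then with probability at least $1-\alpha$ its width is at most*

$$2\omega_{\rm C}(\delta)+\frac{Cr}{\sqrt\Gamma}\Big(B+\delta\sqrt{\mathbb E\|a\|^2}\Big),\qquad\delta=\frac{Cr^{3/2}}{\sqrt\Gamma}.$$

*Proof.* Consider the functions $\max(V_\theta,x)-\max(0,x)$ for $x\in\mathbb R$ and $\|\theta\|\le\delta$. They are bounded in absolute value by $|V|+\delta\|a\|$. Their subgraphs are unions of two half-spaces, so they have VC dimension $O(r)$ when the rank is at most $r$. By (2), the empirical CVaR satisfies

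$$\sup_{\|\theta\|\le\delta}|\mathrm{CVaR}_n(\mathbf V+A\theta)-\mathrm{CVaR}(V_\theta)|\le C\sqrt{r/n}\,\Big(B+\delta\sqrt{\mathbb E\|a\|^2}\Big) \tag{4}$$

with probability at least $1-\alpha/2$. For $\theta=0$ alone, the same argument gives a bound $C_0B/\sqrt n$ at any rank.

Let $g(u)=\mathrm{CVaR}_n(v(u))$, a convex function. Let $g^+$ be its largest value at the origin and the points $\pm\sqrt r\,e_j$. The convex hull of these points contains $\mathbb B$. For $u\in\mathbb B$, it follows that $g(u)\le g^+$ and $g(u)\ge2g(0)-g(-u)\ge2g(0)-g^+$. Report

$$g(0)\pm\big(g^+-g(0)+\kappa+C_0B/\sqrt n\big).$$

Coverage follows from Lemma 1(i), since $\mathrm{CVaR}_n$ is 1-Lipschitz in the maximum norm. By Lemma 1(ii), every evaluation point corresponds to some $\|\theta\|\le4b\sqrt{r/m}\le\delta$, so (4) bounds the width. □

We now turn to lower bounds.

**Lemma 2.** *Run a procedure with budget $\Gamma$ on the models $(\pi,V,a)$ and $(\pi',V_\theta,a)$. The total variation distance between the laws of its outputs is at most*

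$$\sqrt{\tfrac\Gamma2\big(\mathrm{KL}(\pi'\|\pi)+\|\theta\|^2/2\big)}.$$

*Proof.* The output is a function of $\Gamma$ scenarios, $\Gamma$ seeds and independent internal randomness. Since $V_\theta+\langle a,\xi\rangle=V+\langle a,\xi+\theta\rangle$, the second model applies the same function to scenarios from $\pi'$ and seeds with mean $\theta$. Apply Pinsker's inequality. □

**Theorem 1.** *On every model, every valid procedure with budget $\Gamma$ has width at least $\omega(c/\sqrt\Gamma)$ with probability at least $0.7$. Consequently, if any valid procedure attains width $\varepsilon$ with budget $\Gamma$ on a model of rank at most $r$, the joint interval attains it with budget $Cr^2\Gamma$.*

*Proof.* Let $\delta=p^{3/2}/(25\sqrt\Gamma)$ and $w=\delta/p$, and fix $\|\theta\|\le\delta$. For an event $E$ with $\pi(E)\ge p/2$, put $\pi'=(1-w)\pi+w\,\pi(\cdot\mid E)$. Then

$$\mathrm{KL}(\pi'\|\pi)\le\chi^2(\pi'\|\pi)\le w^2/\pi(E)\le2\delta^2/p^3,$$

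so the distance in Lemma 2 is at most $0.05$. Under the original model, the interval therefore contains the VaR of $(\pi',V_\theta,a)$ with probability at least $0.85$.

Take $x<F_\theta^{-1}(1-p+\delta)$ and $E=\{V_\theta>x\}$. Then $\pi(E)>p-\delta$, hence $\pi'(E)>p$, and that VaR exceeds $x$. So $\mathbb P(\hat U\ge x)\ge0.85$. Letting $x$ increase to $q^+(\delta)$ along suitable $\theta$ gives $\mathbb P(\hat U\ge q^+(\delta))\ge0.85$.

Similarly, take $x=F_\theta^{-1}(1-p-\delta)$ and $E=\{V_\theta\le x\}$. Then $\pi'(E)\ge1-p$, which leads to $\mathbb P(\hat L\le q^-(\delta))\ge0.85$. This proves the first claim. It implies $\varepsilon\ge\omega(c/\sqrt\Gamma)$, and Proposition 1 gives the second. □

Theorem 1 allows the competitor to be tailored to the model, so $\omega$ measures all the information that CRN can supply. To study efficient procedures, we make two assumptions.

**Assumption 1 (LWE with a binary secret).** There are an efficiently computable integer $Q=Q(r)\ge8r$, polynomially bounded in $r$, and a distribution on the integers in $[-Q/16,Q/16]$ with the following property. Draw $s\in\{0,1\}^r$ uniformly subject to $s_r=1$. Every randomized polynomial-time test has advantage tending to zero in distinguishing between these two streams of vectors $x\in\mathbb Z_Q^r$, each independent given $s$:

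- *Uniform:* $x$ is uniform.
- *Planted:* $x_1,\dots,x_{r-1}$ are uniform, and $x_r$ solves $\langle x,s\rangle\equiv\zeta\pmod Q$, where $\zeta$ is a new draw from the given distribution.

**Assumption 2 (perturbed models).** For each $r$, the scenario is $\mathbf Z=(\mathbf Z_0,W)$, where $W\sim N(0,I_r)$ is independent of $\mathbf Z_0$. The loss and loadings are

$$V=V(\mathbf Z_0),\qquad a=a_0(\mathbf Z_0)+\sigma W,$$

with $W$ added to the first $r$ coordinates. The triple $(\mathbf Z_0,V,a_0)$ can be generated, and $\sigma>0$ and $\Gamma$ computed, in time polynomial in $r$. The budget $\Gamma$ is at most polynomial in $r$.

Assumption 1 is standard in lattice cryptography. It follows from the worst-case quantum hardness of approximating lattice problems within polynomial factors (Regev 2009; Brakerski et al. 2013; Micciancio 2018). Assumption 2 puts no regularity condition on $V$, on $a_0$, or on their dependence.

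A *polynomial-time procedure* is an ordinary randomized algorithm that reads its observations to polynomially many digits and runs in time polynomial in $r$ and $\Gamma$. As is customary, we write the constructions with real numbers and do not track rounding.

**Lemma 3.** *Let $\psi$ be the $N(0,r)$ density and fix $y_0\in\mathbb R$. Given $t$, draw $y$ from the points of $t+\mathbb Z$ within distance $2r$ of $y_0$, with probabilities proportional to $\psi(y-y_0)$. If $t$ is uniform modulo one, the law of $y$ is within $Ce^{-2r}$ of $N(y_0,r)$ in total variation.*

*Proof.* On $|y-y_0|\le2r$, the density of $y$ is $\psi(y-y_0)/\Theta(y-y_0)$, where $\Theta(z)$ sums $\psi(z+j)$ over the integers $j$ with $|z+j|\le2r$. Poisson summation gives

$$\sum_{j\in\mathbb Z}\psi(z+j)=1+2\sum_{k\ge1}e^{-2\pi^2rk^2}\cos(2\pi kz).$$

The omitted terms total at most $2e^{-2r}$, so $|\Theta-1|\le Ce^{-2r}$. The normal mass outside the window is at most $2e^{-2r}$. □

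Lemma 3 lets us prescribe the fractional part of an essentially normal variable. We use it to store LWE samples in the loadings.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

*(a) Every valid polynomial-time procedure satisfies*

$$\mathbb P\Big(\hat U-\hat L\ge\frac{\sigma}{40\,r\sqrt\Gamma}\Big)\ge0.7-o(1)\quad\text{as }r\to\infty.$$

*(b) Suppose also that the rank is at most $r$ and $\|a_0\|\le r^K\sigma$ for a constant $K\ge0$. For all large $r$, if a given valid polynomial-time procedure attains width $\varepsilon$ with budget $\Gamma$, then the marginal interval attains width $2\varepsilon$ with budget $Cr^{2K+5}\Gamma$.*

*Proof.* (a) Set $\lambda=\sigma/\sqrt r$ and $h=\sigma/(10r\sqrt\Gamma)$. For $\phi\in\{0,1/2\}$, define the closed set

$$\Lambda_\phi=h\big(\mathbb Z+\phi+[-\tfrac18,\tfrac18]\big).$$

The two sets are at distance $h/4$. We show that the interval must usually meet both.

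*The test.* For each $\phi$, we build a test that receives a stream of vectors $x$ and runs the procedure. It answers each request for a scenario as follows.

1. Generate $(\mathbf Z_0,V,a_0)$, read a new $x$, and draw $\nu$ uniformly from $[-1/2,1/2]^r$.
2. Put $t=(x+\nu)/Q+(\phi-V/h)e_r$.
3. Independently for each $j\le r$, draw $y_j\in t_j+\mathbb Z$ as in Lemma 3, with center $a_{0,j}/\lambda$.
4. Put $W_j=(\lambda y_j-a_{0,j})/\sigma$, so that $a_j=\lambda y_j$, and return $(\mathbf Z_0,W)$.

The test answers requests for inner samples by (1), drawing the seeds itself. It accepts if $[\hat L,\hat U]$ meets $\Lambda_\phi$. It runs in polynomial time and does not use $s$.

*Uniform stream.* Here $(x+\nu)/Q$ is uniform modulo $\mathbb Z^r$, and hence so is $t$, conditionally on $\mathbf Z_0$. By Lemma 3, each scenario is within $Cre^{-2r}$ of the distribution in Assumption 2. The acceptance probability therefore differs by at most $C\Gamma re^{-2r}=o(1)$ from the probability that the interval meets $\Lambda_\phi$ in the true model.

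*Planted stream.* Fix $s$. The scenarios are then independent with a common distribution $\pi_s$, and the test runs the procedure on the model $(\pi_s,V,a)$. Let $\theta=(h/\lambda)s$. Since $y-t$ and $s$ are integer vectors and $s_r=1$,

$$\frac{V_\theta}h=\frac Vh+\langle y,s\rangle\equiv\frac Vh+\langle t,s\rangle\equiv\phi+\frac{\zeta+\langle\nu,s\rangle}Q\pmod1 .$$

Moreover, $|\zeta+\langle\nu,s\rangle|\le Q/16+r/2\le Q/8$. Thus $V_\theta\in\Lambda_\phi$ almost surely under $\pi_s$. A quantile belongs to the support of its distribution, so the VaR of the model $(\pi_s,V_\theta,a)$ lies in $\Lambda_\phi$. By validity, the interval meets $\Lambda_\phi$ in that model with probability at least $0.9$.

Next,

$$\|\theta\|\le\frac{h\sqrt r}\lambda=\frac1{10\sqrt\Gamma}.$$

By Lemma 2, replacing $V_\theta$ by $V$ changes that probability by at most $0.05$. So the test accepts with probability at least $0.85$, for every $s$.

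*Conclusion.* By Assumption 1, each of the two tests accepts the uniform stream with probability at least $0.85-o(1)$. In the true model, the interval therefore meets both $\Lambda_0$ and $\Lambda_{1/2}$ with probability at least $0.7-o(1)$. Its width is then at least $h/4$.

(b) Theorem 1 and part (a) give $\varepsilon\ge\omega(c/\sqrt\Gamma)$ and $\varepsilon\ge\sigma/(40r\sqrt\Gamma)$. Run the marginal interval with budget $\Gamma'=C_1r^{2K+5}\Gamma$. Since $\mathbb P(\|W\|>3\sqrt r)\le e^{-2r}$, all loadings have norm at most $4r^{K+1/2}\sigma$ with probability $1-o(1)$. Proposition 1 then bounds the width by

$$\omega\Big(\frac{Cr}{\sqrt{\Gamma'}}\Big)+\frac{C\sigma}{r\sqrt{C_1\Gamma}}.$$

For large $C_1$, each term is at most $\varepsilon$. □

Theorem 2 says that on these models, and up to powers of $r$, no efficient method improves on bounding the scenarios one at a time. The proof combines two things that the procedure cannot detect. The shift $\theta$ is too small to be seen by simulation. The grid on which the shifted losses fall cannot be found without solving LWE.

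Part (a) needs validity only on models whose loss distribution is continuous and strictly increasing at VaR, as assumed by Zhu, Liu, and Kuang (2025). Indeed, $V_\theta$ has no atoms under $\pi_s$, because $\nu_r$ is continuous. Mix $\pi_s$ with a small weight of a scenario distribution under which $V_\theta$ is normal with the same $(1-p)$-quantile. Such a distribution exists because $V_\theta$ is affine and nonconstant in $W$. The mixture has the same VaR and satisfies their assumption, and the coverage probability converges as the weight tends to zero.

## 4 APPLICATION TO HEDGED PORTFOLIOS

Consider a portfolio with no net exposure to $r$ risk factors $W_1,\dots,W_r$. Along a single simulated path, its exposure to $W_j$ is $\sigma\xi_j$, which vanishes only on average. The simplest case is

$$X=Z_0+\sigma\sum_{j=1}^rW_j\xi_j,$$

with independent standard normal $Z_0,W_1,\dots,W_r$. A large $\sigma$ describes a book whose gross positions are large relative to its net risk. This example satisfies the following condition.

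**Assumption 3.** The rank is at most $r$, and $\|a_0\|\le1\le\sigma$. The loss $V$ has finite variance and a density $f$ that does not depend on $r$. The derivative $f'$ is bounded and continuous, $f(q)>0$, and $f'(q)\ne0$.

In this section, constants may also depend on $f$ and on the bound $B$ of Proposition 2.

**Theorem 3.** *Suppose Assumptions 2 and 3 hold, $\varepsilon\le c$, and $\sigma$ and $1/\varepsilon$ are at most polynomial in $r$. Put $\Gamma_0=\varepsilon^{-2}+\sigma^2\varepsilon^{-1}$. For all large $r$, the budgets with which valid procedures attain width $\varepsilon$ obey Table 1. Only the entry marked $*$ requires Assumption 1.*

Table 1: Budget for width $\varepsilon$, or for error $\varepsilon$ with probability $1-\alpha$ in the case of the point estimate.

| Task | Computation | Necessary | Sufficient |
|---|---|---|---|
| VaR interval | unlimited | $c\,\Gamma_0$ | $Cr^2\Gamma_0$ |
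| VaR interval | polynomial | $c\,r^{-2}\sigma^2\varepsilon^{-2}$ $(*)$ | $Cr^3\sigma^2\varepsilon^{-2}$ |
| VaR interval without CRN | unlimited | $c\,r\sigma^2\varepsilon^{-2}$ | not studied |
| VaR point estimate | polynomial | not studied | $Cr^2\Gamma_0$ |
| CVaR interval, given $\mathbb EV^2\le B^2$ | polynomial | not studied | $Cr^3\Gamma_0$ |

*Proof.* We first show that, for some $c_1>0$,

$$c(\delta+\sigma^2\delta^2)\le\omega(\delta)\le C(\delta+\sigma^2\delta^2)\quad\text{whenever }\sigma\delta\le c_1. \tag{5}$$

Let $\|\theta\|\le\delta$ and $\tau=\sigma\|\theta\|$. Let $G_\tau$ be the distribution function of $V+\tau N$, where $N$ is an independent standard normal. Since $|\langle a_0,\theta\rangle|\le\delta$, the quantiles of $V_\theta$ are within $\delta$ of those of $G_\tau$. Taylor's formula gives

$$\|G_\tau-F\|_\infty\le\tfrac12\|f'\|_\infty\tau^2,\qquad G_\tau(q)=1-p+\tfrac12f'(q)\tau^2+o(\tau^2).$$

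The first relation and $f(q)>0$ give the upper bound in (5). A Lipschitz density is bounded, and $G_\tau$ is $\|f\|_\infty$-Lipschitz. Taking $\theta=0$ therefore gives $\omega(\delta)\ge c\delta$, and taking $\|\theta\|=\delta$ gives $\omega(\delta)\ge c\sigma^2\delta^2-\delta$. Together these give the lower bound.

*Unlimited computation and point estimation.* The sufficient budgets follow from (5) and Proposition 1. Conversely, Theorem 1 requires $\omega(\delta)\le\varepsilon$ at $\delta=c/\sqrt\Gamma$. By (5), $\omega(c_1/\sigma)$ is bounded below by a positive constant. For small $\varepsilon$, monotonicity then forces $\sigma\delta\le c_1$, and (5) yields $\Gamma\ge c\Gamma_0$.

*Polynomial time.* Necessity is Theorem 2(a). With probability $1-o(1)$, all loadings have norm at most $4\sigma\sqrt r$. At $\Gamma=Cr^3\sigma^2\varepsilon^{-2}$, Proposition 1 and (5) bound the marginal width by $\varepsilon$.

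*Without CRN.* Suppose no seed is used twice. By Anderson's inequality and a chi-square tail bound, $\mathbb P(\|a\|<\sigma\sqrt r/2)\le e^{-r/4}$. Condition on a sequence of $\Gamma$ scenarios with no such loading, an event of probability $1-o(1)$. Replacing $V$ by $V\pm x$ then contributes at most $2x^2/(\sigma^2r)$ to the Kullback–Leibler divergence per inner sample. For $x=\sigma\sqrt{r/\Gamma}/20$, the total variation distance is at most $0.05+o(1)$. The interval thus contains both $q-x$ and $q+x$ with probability at least $0.7-o(1)$, so $\varepsilon\ge2x$.

*CVaR.* The function $x\mapsto\mathbb E(V-x)^+$ has second derivative $f$. Adding $\tau N$ to $V$ therefore raises it by an amount between $0$ and $\|f\|_\infty\tau^2/2$. Hence $\omega_{\rm C}(\delta)\le2\delta+C\sigma^2\delta^2$. Since $\mathbb E\|a\|^2\le2r\sigma^2$, the width in Proposition 2 is at most $C(\delta+\sigma^2\delta^2)$ with $\delta=Cr^{3/2}/\sqrt\Gamma$. This is at most $\varepsilon$ when $\Gamma=Cr^3\Gamma_0$. □

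To see the size of the gap, fix a rational $\eta\in(0,1/5)$ and let $r=\varepsilon^{-\eta}$ and $\sigma=\varepsilon^{-1/2}$. A valid VaR interval of width $\varepsilon$ can be obtained from $O(\varepsilon^{-2-2\eta})$ simulations. A polynomial-time point estimate has error $\varepsilon$ at that budget, and a polynomial-time CVaR interval takes $O(\varepsilon^{-2-3\eta})$. Under Assumption 1, every valid polynomial-time VaR interval needs at least order $\varepsilon^{-3+2\eta}$.

The moment bound supplied for CVaR does not explain this difference. In this regime we may assume $\Gamma\ge\varepsilon^{-2}$, by enlarging the budget. In the proof of Theorem 2, the distribution of $\mathbf Z_0$ is unchanged, and $|V_\theta-V|\le\sigma r/\sqrt\Gamma\to0$. The VaR lower bound therefore persists if the procedure is given any fixed strict upper bound on $\mathbb EV^2$.

## 5 CONCLUSIONS

For Gaussian nested simulation with $r$ noise factors, we have identified the budget needed for a valid VaR interval, up to powers of $r$. With unlimited computation, it is governed by the modulus $\omega$. In polynomial time, on perturbed models and under LWE, it is governed by the much simpler marginal interval. On hedged portfolios the two budgets can differ by a factor close to $1/\varepsilon$, while VaR point estimates and CVaR intervals are available at the smaller one.

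These conclusions have limits. The hardness result concerns coverage that is uniform over scenario distributions. It does not cover intervals that are only pointwise asymptotically valid, or that rely on a known scenario distribution or a known smoothness bound. The width guarantees require rank at most $r$, and the gap appears only when $\sigma$ and $1/\varepsilon$ exceed fixed powers of $r$. We have not optimized those powers or run numerical experiments.

## A A WORST-CASE BOUND WITHOUT LWE

**Proposition 3.** *Fix a positive integer $K$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no valid polynomial-time procedure has the following property for all large $r$: with budget $\Gamma=r^K$, it attains width $1/2$ on every model of rank at most $r$ on which the joint interval attains width zero with budget $Cr^4$.*

*Proof.* Take a subset-sum instance with positive integer weights $w_1,\dots,w_r$ and integer target $T$. Consider the $2r+1$ affine forms $y_j$, $y_j-1$ and $\langle w,y\rangle-T$ on $\mathbb R^r$, and let $M=2(1+\sum_jw_j)$. A solution makes $r+1$ forms vanish. Conversely, suppose $r+1$ forms are below $1/M$ in absolute value. They must consist of the last form and one form for each $j$, so rounding $y$ gives a solution.

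Let $N=10r\Gamma$ and $\mu=p/(3r+3/2)$. For each form $\ell$ and each sign, create a scenario of probability $\mu$ with output $1\pm M\ell(N\xi)$, so that $V_\theta=1\pm M\ell(N\theta)$. Give the remaining probability to a scenario with output zero. For each form, at least one of the two shifted losses is at least one. Both are positive only if $|\ell(N\theta)|<1/M$.

Suppose there is no solution. Then for every $\theta$,

$$\mathbb P(V_\theta>0)\le(3r+1)\mu=p-\mu/2,\qquad\mathbb P(V_\theta<0)\le(2r+1)\mu=2p/3.$$

Hence $q=0$ and $\omega(\mu/2)=0$. By Proposition 1, the joint interval attains width zero with budget $Cr^4$. The assumed procedure therefore has $\mathbb P(\hat U\ge1)\le1/2+\alpha\le0.6$.

Suppose instead that $y$ is a solution, and put $\theta=y/N$. Then $\mathbb P(V_\theta\ge1)\ge(3r+2)\mu>p$, so the VaR of $V_\theta$ is at least one. Validity and Lemma 2 give $\mathbb P(\hat U\ge1)\ge0.85$. Repeated runs of the procedure thus decide subset sum in randomized polynomial time. □
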